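# Misleading Q-Learning from a Few States: Exact Limits of Non-Stealthy Cost Falsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhu gave conditions under which time-invariant falsification of costs at a subset of states makes $Q$-learning converge to a chosen policy. This paper determines how far those conditions can be relaxed for adaptive falsification. For synchronous $Q$-learning, adaptivity creates no new limits. For $Q$-learning along a trajectory, the adversary can make one compromised state appear to have different values when seen from different states. We characterize exactly the almost sure limits at the uncompromised states, for every irreducible model, every compromised set and every bound on the size of the updates. It follows that, for almost every transition kernel with $A$ actions, any $A-1$ states suffice to force every policy, whatever the number of states and the true cost. The number $A-1$ is optimal. The falsifications have the order of the inverse stepsize. Smaller orders gain nothing over time-invariant attacks, and larger orders gain nothing further. A water reservoir example illustrates the results.

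## 1 Introduction

Reinforcement learning (RL) agents in control systems receive their cost signals from many sensors, and an adversary can seldom compromise all of them. It is therefore important to know what can be done from a few states.

Huang and Zhu [1] studied this question for *stealthy* attacks, in which each state-action pair always reports the same falsified cost. Such an attack affects the rest of the system through one number per compromised state, namely its value. This is a severe restriction. With three or more actions, a set of states that can stealthily force every policy for every true cost must contain more than half of all states (Remark 3).

We show that the restriction largely disappears when the attack is adaptive and the agent learns along a trajectory. As the agent leaves a compromised state $j$, the adversary moves the stored value of $j$ up or down according to where the agent goes next. The stored value becomes correlated with the agent's position, so different predecessors of $j$ learn from different averages of it. Our contributions are the following.

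1. We determine all limits that an attack can produce at the uncompromised states while the greedy policy settles (Theorems 1 and 2). The answer is a linear condition involving mean hitting times, and it is exact for every bound on the updates.
2. We show that $A-1$ compromised states generically force every policy, and that $A$ states generically determine all $Q$-factors at the other states. Both numbers are optimal (Theorem 3).
3. We identify three settings in which the conditions of [1] cannot be relaxed (Proposition 1).
4. We extend the attack to constant stepsizes and $\varepsilon$-greedy exploration. We also show that one state suffices if convergence in probability is enough (Propositions 2–4).

### 1.1 Related Works

The closest results are Theorems 2 and 3 of [1], revisited in [2]. They describe the policies that a stealthy attack can force and give a sufficient condition for success from a subset of states. Time-invariant poisoning is developed further in [3,4].

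Zhang, Ma, Singla and Zhu [5] introduced the adaptive threat model used here. They also overwrite table entries using perturbations proportional to the inverse stepsize. Their adversary acts at all states, and they show that adaptivity makes attacks exponentially *faster*. Our question is which outcomes are *possible* from a subset of states.

Other feasibility results concern episodic learners [6] and linear Markov decision processes [7], and corruption-tolerant variants of $Q$-learning are studied in [8]. We know of no earlier characterization for adaptive attacks confined to a subset of states.

Markovian data are known to bias stochastic approximation by an amount proportional to the stepsize [9]. Our attack can be viewed as amplifying and steering this bias. The analysis uses the Poisson equation, a standard tool for Markovian noise [10]. Showing different values to different observers is familiar from Byzantine faults [11].

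### 1.2 Organization of the Paper

Section 2 formulates the problem. Section 3 proves the characterization and its consequences. Section 4 applies it to the reservoir of [1], and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

Consider a Markov decision process with a set $\mathcal S$ of $S$ states and a set $\mathcal A=\{a_1,\dots,a_A\}$ of $A\ge2$ actions. The costs are $c(i,a)$, the transition probabilities are $p(i,s,a)$, and the discount factor is $\beta\in(0,1)$. The kernel is *positive* if all $p(i,s,a)>0$. "Almost every kernel" refers to Lebesgue measure.

At time $t$ the agent is in state $\Phi(t)$ and draws an action $Z(t)$ from a fixed exploration rule with $\pi(a|i)>0$ for all $i,a$. We assume that the chain $P(i,s)=\sum_a\pi(a|i)p(i,s,a)$ is irreducible. Let $\nu$ be its stationary law, and put $\mu(i,a)=\nu(i)\pi(a|i)$.

Let $m(s,i)$ be the mean time to reach $i$ from $s$, with $m(i,i)=0$, and let $\mathbf 1_i$ be the indicator of state $i$. The mean return time to $i$ is $1/\nu(i)$, so
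$$(I-P)\,m(\cdot,i)=1-\mathbf 1_i/\nu(i).\tag{1}$$

The stepsizes are $\alpha_t=h(t+t_0)^{-\omega}\in(0,1]$, with constants $h,t_0>0$ and $\frac12<\omega\le1$. In particular $\alpha_{t-1}-\alpha_t=O(\alpha_t^2)$. Put $T_n=\sum_{t<n}\alpha_t$.

We use three standard facts, each valid almost surely (a.s.).

- **(F1)** A martingale with bounded increments does not tend to $+\infty$ [12, §4.3].
- **(F2)** Adapted events occur infinitely often if their conditional probabilities given the past have infinite sum [12, §4.3].
- **(F3)** The sum of $\alpha_t$ over the times $t<n$ of a transition from $(i,a)$ to $s$ is $(\mu(i,a)p(i,s,a)+o(1))T_n$. This follows from the ergodic theorem by summation by parts.

**Notations.** The norm $\|\cdot\|$ is the maximum norm, and $e_t=(\Phi(t),Z(t))$. For a policy $w:\mathcal S\to\mathcal A$, let $\mathcal V_w$ be the set of tables $Q$ in which $w(i)$ is the unique minimizer of $Q(i,\cdot)$ for every $i$.

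### 2.2 Attack Model

The states are split into a nonempty *compromised* set $\mathcal S'$ and a nonempty *clean* set $\mathcal U$. The agent receives a signal $\tilde c_t$, which equals $c(e_t)$ whenever $\Phi(t)\in\mathcal U$. It changes only the visited entry of its table:
$$Q_{t+1}(e_t)=(1-\alpha_t)Q_t(e_t)+\alpha_t\big[\tilde c_t+\beta V_t(\Phi(t+1))\big],\qquad V_t(s)=\min_bQ_t(s,b).\tag{2}$$

As in [5], the adversary knows the model and the algorithm. At a compromised state it chooses $\tilde c_t$ using the table, private randomness, and the trajectory up to and including $\Phi(t+1)$. The information sets of [1] omit $\Phi(t+1)$; Proposition 1 shows that this matters. By solving (2) for $\tilde c_t$, the adversary can *write* any number into a visited compromised entry.

Let $\mathcal F_t$ be generated by all the private randomness and the trajectory up to $\Phi(t)$. Given $\mathcal F_t$, the next step has finitely many outcomes, whose probabilities are at least some constant $p_0>0$. Conditional expectations below are finite sums over these outcomes.

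**Definition 1.** The *intensity* of an attack is $\limsup_t\|Q_{t+1}-Q_t\|$.

By induction, $\|Q_t\|\le\max\{\|Q_0\|,\ \max_{u<t}|\tilde c_u|/(1-\beta)\}$. Hence (2) gives
$$\text{intensity}\le\frac{2}{1-\beta}\limsup_t\alpha_t|\tilde c_t|.\tag{3}$$

**Definition 2.** A *target* is a pair $(w,q)$, where $w$ is a policy, $q\in\mathbb R^{\mathcal U\times\mathcal A}$, and $w(i)$ is the unique minimizer of $q(i,\cdot)$ for each $i\in\mathcal U$. A run *reaches* $(w,q)$ if the clean entries of $Q_t$ converge to $q$ and $Q_t\in\mathcal V_w$ for all large $t$. A target is *attainable* if some attack reaches it a.s. A policy is attainable if it is part of an attainable target.

### 2.3 Q-Learning with Falsified Cost

The compromised states must supply the following part of the Bellman equation at a clean pair:
$$R(q)(i,a)=q(i,a)-c(i,a)-\beta\sum_{l\in\mathcal U}p(i,l,a)\min_bq(l,b).$$
For a full table $Q$, we compute $R(Q)$ from its clean entries.

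Fix a policy $w$. For $j\in\mathcal S'$ write $p_j(s)=p(j,s,w(j))$ and $\mu_j=\mu(j,w(j))$.

**Definition 3.** For $K\in[0,\infty]$, let $\mathcal R_K(w)$ be the set of arrays $r\in\mathbb R^{\mathcal U\times\mathcal A}$ of the form
$$r(i,a)=\beta\sum_{j\in\mathcal S'}p(i,j,a)\,x_j(i),\qquad x_j(i)=z_j-\mu_j\sum_sp_j(s)\delta_j(s)\,m(s,i),\tag{4}$$
where $z_j\in\mathbb R$ and $\delta_j\in\mathbb R^S$ satisfy $\sum_sp_j(s)\delta_j(s)=0$ and $\|\delta_j\|\le K$.

In the attack below, $\delta_j(s)$ is the push given to the value of $j$ when the agent leaves for $s$. The number $x_j(i)$, defined for every $i\in\mathcal S$, is the average value of $j$ while the agent is at $i$.

For $K=0$ each $x_j$ is constant, so $\mathcal R_0$ is a subspace independent of $w$. It describes exactly the stealthy attacks. Indeed, a stealthy attack leads to the Bellman fixed point of the falsified cost [1,13], whose residual lies in $\mathcal R_0$. Conversely, suppose $R(q)\in\mathcal R_0$. Extend $q$ by $Q(j,w(j))=z_j$ and $Q(j,b)=z_j+1$ for $b\ne w(j)$. Then choose the compromised costs so that $Q$ satisfies the Bellman equation.

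## 3 Analysis of Q-Learning with Falsified Cost

### 3.1 Which Limits Are Possible

Our first result places no bound on the falsified costs. We therefore need a version of (F1) for increments that are not bounded in advance.

**Lemma 1.** *Let $\eta_{t+1}$ be $\mathcal F_{t+1}$-measurable with $\mathbf E[\eta_{t+1}|\mathcal F_t]=0$. The event that $\eta_t\to0$ and $\sum_{t\le n}\eta_t\to+\infty$ has probability zero.*

*Proof.* Let $b_t$ be the largest value of $|\eta_{t+1}|$ over the outcomes possible given $\mathcal F_t$. This value has conditional probability at least $p_0$. By (F2), on the event $\eta_t\to0$ we a.s. have $b_t\le1$ eventually. Now apply (F1) to $\sum_t\eta_{t+1}\mathbf 1\{b_t\le1\}$. ∎

**Theorem 1.** *Fix any attack, a policy $w$ and $K\in[0,\infty]$. Almost surely, if the run reaches a target $(w,q)$ with intensity at most $K$, then $R(q)\in\mathcal R_K(w)$. The limit $q$ may be random.*

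*Proof.* Let $\Omega$ be the event in the hypothesis. The set $\mathcal R_K(w)$ is a nonempty polyhedron. It therefore suffices to fix $y\in\mathbb R^{\mathcal U\times\mathcal A}$ with
$$\sigma:=\sup_{r\in\mathcal R_K(w)}\langle y,r\rangle<\infty$$
and to prove that $\langle y,R(q)\rangle\le\sigma$ a.s. on $\Omega$.

*Step 1: computing $\sigma$.* Put $f_j(i)=\beta\sum_ay(i,a)p(i,j,a)$ for $i\in\mathcal U$, and $f_j=0$ on $\mathcal S'$. Since $z_j$ is free and $\sigma$ is finite, $\sum_if_j(i)=0$. Define
$$g_j=\lambda_j-\sum_if_j(i)\,m(\cdot,i),$$
choosing the constant $\lambda_j$ so that $0$ is a median of $g_j$ under $p_j$. By (1),
$$(I-P)g_j=f_j/\nu.\tag{5}$$

For $r$ as in (4), we have $\langle y,r\rangle=\sum_j\mu_j\sum_sp_j(s)\delta_j(s)g_j(s)$. If $K<\infty$, take $\delta_j=K\operatorname{sgn}g_j$ where $g_j\ne0$. By the median property, $\delta_j$ can be completed within $[-K,K]$ to have mean zero. Hence
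$$\sigma=K\sum_j\mu_j\sum_sp_j(s)|g_j(s)|.\tag{6}$$
If $K=\infty$, finiteness of $\sigma$ forces $g_j=0$ on the support of $p_j$, and then $\sigma=0$.

*Step 2: cancelling the compromised values.* Define
$$L_t=\sum_{i\in\mathcal U,\,a}\frac{y(i,a)Q_t(i,a)}{\mu(i,a)},\qquad \xi_t=\sum_{j\in\mathcal S'}V_t(j)g_j(\Phi(t)),$$
$$J_{t+1}=\sum_{j\in\mathcal S'}\big(V_{t+1}(j)-V_t(j)\big)g_j(\Phi(t+1)),$$
$$d_{t+1}=L_{t+1}-L_t+\alpha_t(\xi_{t+1}-\xi_t-J_{t+1}).$$
Let $i=\Phi(t)$, and interpret sums involving $y(i,\cdot)$ as zero if $i\in\mathcal S'$. Equations (2) and (5) give
$$\mathbf E[L_{t+1}-L_t|\mathcal F_t]=\frac{\alpha_t}{\nu(i)}\Big[\sum_jf_j(i)V_t(j)-\sum_ay(i,a)R(Q_t)(i,a)\Big],$$
$$\mathbf E[\xi_{t+1}-\xi_t-J_{t+1}|\mathcal F_t]=-\frac1{\nu(i)}\sum_jf_j(i)V_t(j).$$
Therefore
$$\bar d_t:=\mathbf E[d_{t+1}|\mathcal F_t]=-\frac{\alpha_t}{\nu(i)}\sum_ay(i,a)R(Q_t)(i,a).$$
On $\Omega$ we have $\bar d_t\to0$, and by (F3),
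$$\sum_{t<n}\bar d_t=-\big(\langle y,R(q)\rangle+o(1)\big)T_n.\tag{7}$$

*Step 3: $\alpha_t\xi_t\to0$ a.s. on $\Omega$.* Fix $j$ and $s$ with $g_j(s)\ne0$. We claim that some path of positive probability starts at $s$ and ends with a transition from a clean pair to $j$. If $K=\infty$, we also require that it avoid the pair $(j,w(j))$.

Since $g_j\ne0$, we have $f_j\ne0$. Any state $i$ with $f_j(i)\neq0$ is a clean predecessor of $j$, so irreducibility proves the claim for $K<\infty$. For $K=\infty$, let $\tau$ be the hitting time of the support of $p_j$, where $g_j$ vanishes. By (5),
$$g_j(s)=\mathbf E_s\sum_{t<\tau}(f_j/\nu)(\Phi(t)).$$
So some $i$ with $f_j(i)\ne0$ can be reached without entering that support, and hence without using $(j,w(j))$. This proves the claim.

Suppose that $\Phi(t)=s$ and $\alpha_t|V_t(j)|>\epsilon$ infinitely often. Apply (F2) along each residue class modulo the length of the path. Almost surely, the trajectory follows the path after infinitely many of these times.

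On $\Omega$, for large $t$, the value $V(j)$ changes by $O(1)$ along the path if $K<\infty$, and does not change if $K=\infty$. The last update of the path then moves a clean entry by at least $\beta\epsilon-o(1)$. This contradicts the convergence of that entry. Letting $\epsilon$ run through the positive rationals proves Step 3.

*Step 4: conclusion.* Work on $\Omega$. Summation by parts, Step 3 and $\alpha_{t-1}-\alpha_t=O(\alpha_t^2)$ give
$$\sum_{t<n}\alpha_t(\xi_{t+1}-\xi_t)=o(T_n).$$
For large $t$, the value $V_t(j)$ changes only when $e_t=(j,w(j))$. If $K=\infty$, this makes $J_{t+1}=0$ eventually. If $K<\infty$, each change has size at most $K+o(1)$, and we apply (F3) and (6). In both cases $J_t$ is bounded and
$$\sum_{t<n}\alpha_tJ_{t+1}\le(\sigma+o(1))T_n.$$
Since $L_t$ converges, we have $d_{t+1}-\bar d_t\to0$. Together with (7), the last two displays give
$$\sum_{t<n}(d_{t+1}-\bar d_t)\ge\big(\langle y,R(q)\rangle-\sigma-o(1)\big)T_n.$$
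By Lemma 1, $\langle y,R(q)\rangle\le\sigma$ a.s. on $\Omega$. ∎

Taking $K=0$ shows that, if the *whole* table converges, the target is one that a stealthy attack also reaches. Adaptivity gains nothing in three further settings.

**Proposition 1.** *In each of the following cases, any target that is reached a.s. satisfies $R(q)\in\mathcal R_0$. Any other targets are reached with total probability zero.*

1. *The falsified costs satisfy $\tilde c_t=o(1/\alpha_t)$.*
2. *The agent uses the synchronous algorithm of [1], in which every pair is updated at every step with its own independent sample.*
3. *The kernel is positive and $\tilde c_t$ is chosen without seeing $\Phi(t+1)$.*

*Proof.* Case 1 follows from (3) and Theorem 1. In the other cases it suffices to show $\langle y,R(q)\rangle\le0$ for each $y\perp\mathcal R_0$, and to apply this to a basis of $\mathcal R_0^\perp$ and its negative.

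In case 2, put $d_{t+1}=\langle y,Q_{t+1}-Q_t\rangle$, summing over clean pairs. Its conditional mean is $-\alpha_t\langle y,R(Q_t)\rangle$. When a target is reached, $\sum_td_{t+1}$ converges. Each step again has finitely many outcomes, so Lemma 1 gives the inequality.

In case 3, repeat the proof of Theorem 1 with $\lambda_j$ chosen so that $\sum_sp_j(s)g_j(s)=0$. From every state there is a path that avoids $(j,w(j))$, goes to a clean state and then goes to $j$. Step 3 therefore gives $\alpha_t\|V_t\|\to0$. Consequently $J_{t+1}=J^0_{t+1}+o(1)$, where
$$J^0_{t+1}=\sum_j\mathbf 1\{e_t=(j,w(j))\}\,\alpha_t\tilde c_t\,g_j(\Phi(t+1)).$$
This variable has conditional mean zero. Step 4, applied to $d_{t+1}+\alpha_tJ^0_{t+1}$ with $\sigma=0$, finishes the proof. ∎

### 3.2 How the Limits Are Attained

We need a form of the usual contraction argument that tolerates noise with small partial sums.

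**Lemma 2.** *Suppose that for $t_1\le t<t_2$ and each coordinate $e$,*
$$E_{t+1}(e)=(1-\gamma_t(e))E_t(e)+\gamma_t(e)\beta\theta_t(e)+\eta_t(e),$$
*where $\gamma_t(e)\in[0,1]$ and $|\theta_t(e)|\le\|E_t\|$. Suppose that $W_t=\sum_{t_1\le u<t}\eta_u$ satisfies $\|W_t\|\le\rho$ for $t\le t_2$. If $[t_1,t_2)$ contains $n$ disjoint intervals on each of which $\sum_t\gamma_t(e)\ge1$ for all $e$, then*
$$\|E_{t_2}\|\le\Big(\frac{1+\beta}2\Big)^n\|E_{t_1}\|+\frac{3\rho}{1-\beta}.$$

*Proof.* The vector $D_t=E_t-W_t$ satisfies
$$|D_{t+1}(e)|\le(1-\gamma_t(e))|D_t(e)|+\gamma_t(e)(\beta\|D_t\|+2\rho).$$
Put $u_t(e)=(|D_t(e)|-2\rho/(1-\beta))^+$. Then
$$u_{t+1}(e)\le(1-\gamma_t(e))u_t(e)+\gamma_t(e)\beta\|u_t\|,$$
so $\|u_t\|$ never increases. On each of the $n$ intervals $\prod_t(1-\gamma_t(e))\le\frac12$, so $\|u_t\|$ is multiplied by at most $\beta+(1-\beta)/2$. Finally, $\|E_t\|\le\|u_t\|+2\rho/(1-\beta)+\rho$. ∎

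**Theorem 2.** *Let $(w,q)$ be a target with $R(q)\in\mathcal R_K(w)$. Some attack reaches it a.s. Both the intensity of this attack and $\limsup_t\alpha_t|\tilde c_t|$ are a.s. finite and at most $K$.*

*Proof.* Take $x_j,\delta_j$ representing $R(q)$ in (4). Replacing $K$ by $\max_j\|\delta_j\|$, we may assume $K<\infty$. Fix $0<\kappa<\omega-\frac12$, so that $\kappa<\frac12$ and $2\kappa<\omega$. At each $j\in\mathcal S'$ the adversary acts as follows.

- At the $n$th visit to $(j,b)$ with $b\ne w(j)$, it writes $\sqrt n$.
- At the $n$th visit to $(j,w(j))$, with next state $s_n$, it writes $x_j(j)+Y_n$, where
$$Y_0=0,\qquad Y_n=(1-n^{-\kappa})Y_{n-1}+\delta_j(s_n).\tag{8}$$

*Step 1: the compromised entries.* The $s_n$ are independent with law $p_j$. By induction, $Y_n$ is a combination of the centered variables $\delta_j(s_l)$, with deterministic weights in $[0,1]$ whose sum is at most $n^\kappa$. Thus $|Y_n|\le Kn^\kappa$. For $K>0$, Hoeffding's inequality gives
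$$\Pr(|Y_n|>\epsilon n^\kappa)\le2\exp\big(-\epsilon^2n^\kappa/(2K^2)\big).$$
Hence $Y_n=o(n^\kappa)$ a.s., and $|Y_n-Y_{n-1}|\le K+o(1)$. The increments of $\sqrt n$ tend to zero.

Let $N_t$ count the visits to $(j,w(j))$ before time $t$, and put $X^j_t=x_j(j)+Y_{N_t}$. All visit counts grow linearly and $\kappa<\frac12$. So eventually $w(j)$ is the unique greedy action at $j$, and $V_t(j)=X^j_t$.

*Step 2: the value of $j$ as seen from $i$.* Write $u_t\simeq u'_t$ if $\sum_t\alpha_t(u_t-u'_t)$ converges a.s. Two rules hold, with deterministic implied constants in their hypotheses.

- If $u_t=O(t^\kappa)$ is $\mathcal F_{t+1}$-measurable, then $u_t\simeq\mathbf E[u_t|\mathcal F_t]$. This is $L^2$ martingale convergence, since $\sum\alpha_t^2t^{2\kappa}<\infty$.
- If $\Gamma_t=O(t^{2\kappa})$, then $\Gamma_{t+1}\simeq\Gamma_t$. This follows by summation by parts, since $2\kappa<\omega$.

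In particular, $\Gamma_t\simeq\mathbf E[\Gamma_{t+1}|\mathcal F_t]$ for every adapted $\Gamma_t=O(t^\kappa)$. Put $\chi^i_t=\mathbf 1_i(\Phi(t))/\nu(i)$. Taking $\Gamma_t=m(\Phi(t),i)$ and using (1) gives $\chi_t^i\simeq1$. We claim that
$$\chi^i_t\,\big(X^j_t-x_j(i)\big)\simeq0\qquad(i\in\mathcal S,\ j\in\mathcal S').\tag{9}$$

First let $i=j$. At the $n$th visit to $(j,w(j))$, equation (8) reads
$$Y_{n-1}=n^\kappa\delta_j(s_n)-\big[n^\kappa Y_n-(n-1)^\kappa Y_{n-1}\big]+\big(n^\kappa-(n-1)^\kappa\big)Y_{n-1}.$$
Regard each term as zero at all other times. The first term on the right has conditional mean zero and is $O(t^\kappa)$. The bracket is the increment of $N_t^\kappa Y_{N_t}=O(t^{2\kappa})$. The last term is $O(n^{2\kappa-1})$. Since $t\ge n-1$, it is absolutely summable against $\alpha_t$. Thus
$$\mathbf 1\{e_t=(j,w(j))\}\,(X^j_t-x_j(j))\simeq0.$$
Conditioning on $\mathcal F_t$ gives (9) for $i=j$.

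For general $i$, let $g=m(\cdot,j)-m(\cdot,i)+\lambda$, with $\lambda$ chosen so that $\sum_sp_j(s)g(s)=0$. By (1) and (4),
$$(I-P)g=\frac{\mathbf 1_i}{\nu(i)}-\frac{\mathbf 1_j}{\nu(j)},\qquad \mu_j\sum_sp_j(s)\delta_j(s)g(s)=x_j(i)-x_j(j).$$
Take $\Gamma_t=X^j_tg(\Phi(t))$. The term $-n^{-\kappa}Y_{n-1}$ in (8) contributes nothing to $\mathbf E[\Gamma_{t+1}|\mathcal F_t]$, because $g$ has mean zero under $p_j$. Therefore
$$\Gamma_t-\mathbf E[\Gamma_{t+1}|\mathcal F_t]=X^j_t(\chi^i_t-\chi^j_t)-\chi^j_t\big(x_j(i)-x_j(j)\big).$$
The left side is $\simeq0$. The case $i=j$ now gives $\chi^i_tX^j_t\simeq\chi^j_tx_j(i)\simeq\chi^i_tx_j(i)$, which is (9).

*Step 3: the clean entries.* Let $\hat V_t(l)=\min_bq(l,b)$ on $\mathcal U$, and $\hat V_t(j)=X^j_t$ on $\mathcal S'$. For a clean pair $e=(i,a)$ put
$$\zeta_t(e)=\mathbf 1\{e_t=e\}\big[c(e)+\beta\hat V_t(\Phi(t+1))-q(e)\big].$$
Since $R(q)$ is given by (4),
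$$\mathbf E[\zeta_t(e)|\mathcal F_t]=\beta\mu(i,a)\sum_jp(i,j,a)\,\chi^i_t\big(X^j_t-x_j(i)\big).$$
So $\zeta_t(e)\simeq0$ by (9).

For large $t$, the clean error $E_t=Q_t-q$ satisfies the recursion of Lemma 2, with $\gamma_t(e)=\alpha_t\mathbf 1\{e_t=e\}$ and $\eta_t=\alpha_t\zeta_t$. By (F3), $\sum_t\gamma_t(e)=\infty$. Since $\sum_t\eta_t$ converges, $\rho$ can be taken to tend to zero as $t_1\to\infty$. Hence $E_t\to0$.

With Step 1, the target is reached with intensity at most $K$. Finally, $\|Q_t\|=O(\sqrt t)=o(1/\alpha_t)$, so (2) gives the same bound for $\limsup\alpha_t|\tilde c_t|$. ∎

**Remark 1.** Theorems 1 and 2 show that a target is attainable with intensity at most $K$ *if and only if* $R(q)\in\mathcal R_K(w)$. For fixed $w$, the conditions are linear in $(q,z,\delta,K)$. Since $\mathcal R_\infty(w)=\bigcup_{K<\infty}\mathcal R_K(w)$, falsifications of order larger than $1/\alpha_t$ attain no further targets.

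**Remark 2 (Bounded variant).** One may instead take $\kappa=0$ and write a constant larger than $x_j(j)+K$ into the other entries of row $j$. At $(j,w(j))$ the adversary then simply writes $x_j(j)+\delta_j(\Phi(t+1))$. The table stays bounded, the intensity is at most $2K$, and the convergence proof is unchanged. Moreover, Steps 2 and 3 now express $\zeta_t$ as a bounded martingale difference plus the increment of a bounded sequence.

### 3.3 How Many States Are Needed

**Theorem 3.** *Let $S\ge A$.*

1. *For a positive kernel, $(w,q)$ is attainable if and only if, for each clean $i$, the vector $R(q)(i,\cdot)$ lies in the column space of the $A\times|\mathcal S'|$ matrix $B_i=[p(i,j,a)]_{a,j}$. All targets are attainable if and only if every $B_i$ has rank $A$. For almost every kernel this means $|\mathcal S'|\ge A$.*
2. *For almost every kernel, every set of $A-1$ states can attain every policy, for every true cost.*
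3. *If $A\ge3$, there are a cost, a policy and a nonempty open set of kernels for which no set of $A-2$ states can attain that policy.*

*Proof.* (1) For a positive kernel, any function $x:\mathcal S\to\mathbb R$ can serve as $x_j$. Indeed, define
$$z_j=\sum_l\nu(l)x(l),\qquad \mu_jp_j(s)\delta_j(s)=\nu(s)x(s)-\sum_l\nu(l)x(l)P(l,s).$$
Then $\delta_j$ has mean zero under $p_j$, and (1) shows that (4) returns $x$. The first assertion follows from Theorems 1 and 2.

For fixed $w$, the targets form an open set on which $R$ is an invertible affine map. Their residuals therefore cannot all lie in a proper subspace. This proves the second assertion. The third holds because $B_i$ has full rank for almost every kernel.

(2) Fix $w$ and $\mathcal S'$. Given $x=(x_j(i))_{j\in\mathcal S',i\in\mathcal U}$, solve the linear system
$$q(i,a)=c(i,a)+\beta\sum_{l\in\mathcal U}p(i,l,a)q(l,w(l))+\beta\sum_{j\in\mathcal S'}p(i,j,a)x_j(i).\tag{10}$$
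Write the vector of gaps $q(i,a)-q(i,w(i))$, for $a\ne w(i)$, as $b+Gx$. Here $b$ is linear in $c$. The entries of $G$ are rational functions of the kernel, defined at every kernel. By part 1, for a positive kernel $w$ is attainable exactly when $b+Gx>0$ has a solution.

If $\mathcal S'=\{j_1,\dots,j_{A-1}\}$, then $G$ is square. Consider a kernel with $p(i,j_n,a_n)=1$ for $n<A$ and $p(i,i,a_A)=1$, at every clean $i$. Suppose $Gx=0$, and take $c=0$. Each row $q(i,\cdot)$ is then a constant $v_i$. Action $a_A$ gives $v_i=\beta v_i$, so $v_i=0$. The other actions give $x=0$.

Thus $\det G$ is not identically zero, and $G$ is invertible for almost every kernel. There are only finitely many choices of $w$ and $\mathcal S'$, so the assertion follows.

(3) Choose $d_1,\dots,d_{A-2}\in\mathbb R^S$ with coordinate sum zero, whose restrictions to any $A-2$ coordinates are linearly independent. A generic choice works because $S>A-2$. Put $d_{A-1}=-\sum_{n\le A-2}d_n$ and $d_A=0$, and rescale so that every $\|d_n\|<1/S$.

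Let $|\mathcal S'|=A-2$ and $0\ne u\in\mathbb R^{\mathcal S'}$. The numbers $\sum_{j\in\mathcal S'}d_n(j)u_j$, for $n<A$, sum to zero and are not all zero. By compactness, their minimum is at most $-\tau\|u\|$, where $\tau>0$ is independent of $u$ and $\mathcal S'$. Take $w\equiv a_A$ and the positive kernel
$$p(i,l,a_n)=(1-\eta)\mathbf 1_i(l)+\eta\,(1/S+d_n(l)),\qquad 0<\eta<1.$$
For $c=0$, the values $v_i=q(i,a_A)$ in (10) satisfy $\|v\|\le\eta\|x\|/(1-\beta)$. Also,
$$(Gx)(i,a_n)=\beta\eta\Big[\sum_{j\in\mathcal S'}d_n(j)x_j(i)+\sum_{l\in\mathcal U}d_n(l)v_l\Big].$$
At a state $i$ where $\|x\|$ is attained, one of these entries is at most $\beta\eta\,(-\tau+\eta/(1-\beta))\|x\|$.

So for small $\eta$, the vector $Gx$ has a negative entry for every $x\ne0$. By compactness, this persists for all nearby kernels. Now take $c(i,a_A)=0$, and $c(i,a)=-1$ otherwise. Every entry of $b$ is $-1$, so $b+Gx>0$ has no solution. ∎

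**Remark 3 (Comparison with stealthy attacks).** For $A\ge3$, the majority requirement stated in the introduction follows from a known type of obstruction [14,15]. Suppose that $c=0$ and every policy is stealthily attainable.

Consider the points $\beta p(i,\cdot,a)-\mathbf 1_i$ for clean pairs $(i,a)$. They lie in an affine hyperplane of $\mathbb R^S$. The value vector of an attack that forces $w$ has nonnegative inner product with each of them, with equality exactly when $a=w(i)$. The latter points are linearly independent, so they form a simplex face of the convex hull.

Hence a sphere of dimension at most $S-2$ contains the join of $|\mathcal U|$ three-point sets. By van Kampen's theorem [14], this join does not embed in a sphere of dimension $2|\mathcal U|-2$. Therefore $|\mathcal S'|>S/2$.

### 3.4 Other Stepsizes, Exploration Rules and Modes of Convergence

With a constant stepsize, the falsified costs are bounded.

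**Proposition 2.** *Let $(w,q)$ be a target with $R(q)\in\mathcal R_\infty(w)$, and let $\alpha_t\equiv\alpha$. The bounded variant uses $|\tilde c_t|\le C/\alpha$, with $C$ independent of $\alpha$. For every $\epsilon>0$, its clean error $E_t=Q_t-q$ satisfies*
$$\lim_{\alpha\to0}\limsup_{t\to\infty}\Pr\big(\|E_t\|>\epsilon\ \text{ or }\ Q_t\notin\mathcal V_w\big)=0.$$

*Proof.* The table is bounded uniformly in $t$ and $\alpha$, which gives the cost bound. Once every compromised pair has been visited, $w$ is greedy on $\mathcal S'$.

Fix $n$, and apply Lemma 2 to the $n$ intervals of length $\lceil2/(\alpha\min\mu)\rceil$ that precede $t$. With probability tending to one as $\alpha\to0$, each interval contains at least $1/\alpha$ visits to every pair. By Remark 2 and Doob's inequality, $\mathbf E\rho^2=O(n\alpha)$. Let $t\to\infty$, then $\alpha\to0$, and then $n\to\infty$. A small enough clean error makes $w$ greedy on $\mathcal U$ as well. ∎

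The last two results use an attack that is retried until it succeeds, much like a gambler's doubling strategy.

**Lemma 3.** *Let the kernel be positive, and suppose that the conditional probabilities of all actions are uniformly bounded away from zero. There are $\ell$ and $p_1>0$ such that, from any time $t$, state and table, the adversary can make $Q_{t+\ell}$ equal to any prescribed table $Q^\dagger$ with conditional probability at least $p_1$.*

*Proof.* Fix a compromised pair $(j,b)$. The adversary plans for the following trajectory, whose length is fixed and whose probability is bounded below.

1. The agent moves to $j$.
2. It plays each action once, staying at $j$.
3. For each clean pair $(i,a)$ in turn, it plays $b$ and moves to $i$, then plays $a$ and returns to $j$.
4. It visits each compromised pair once.

If $(i,a)$ is played at time $u$ in phase 3, let $v_{ia}$ solve
$$(1-\alpha_u)Q_{t+1}(i,a)+\alpha_u\big(c(i,a)+\beta v_{ia}\big)=Q^\dagger(i,a).$$
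These numbers are known after phase 1. In phase 2 the adversary fills row $j$ with numbers larger than all $v_{ia}$. In phase 3 it writes $v_{ia}$ into $(j,b)$ just before $(i,a)$ is played. In phase 4 it writes the compromised entries of $Q^\dagger$. ∎

**Proposition 3.** *Theorem 3 also holds for an $\varepsilon$-greedy agent with fixed $\varepsilon>0$.*

*Proof.* All kernels involved may be taken positive. Let $\pi$ be the $\varepsilon$-greedy rule around $w$. On the event that $Q_t\in\mathcal V_w$ for all $t\ge n$, the agent coincides with one that switches to $\pi$ at time $n$. So Theorem 1 applies, by a countable union over $n$.

For the converse, the adversary waits until a large time. It then repeats Lemma 3 until the clean entries equal $q$ and the compromised entries are those of the bounded variant with $Y_0=0$. From that time $t_1$ it runs the bounded variant. If the table ever leaves $\mathcal V_w$, it starts again.

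Until then, the agent follows $\pi$. For an agent that always follows $\pi$, Remark 2 and Doob's inequality give $\mathbf E\rho^2=O(\sum_{t\ge t_1}\alpha_t^2)$ on $[t_1,\infty)$. Apply Lemma 2 with $E_{t_1}=0$. For large $t_1$, the table stays in $\mathcal V_w$ forever with probability at least $\frac12$. So there are a.s. finitely many restarts, and the last run reaches the target. ∎

The impossibility results above concern convergence along sample paths. They fail for convergence in probability.

**Proposition 4.** *For a positive kernel, any single compromised state and any table $Q^\dagger$, some attack makes $Q_t\to Q^\dagger$ in probability.*

*Proof.* Divide time into blocks of length $\ell$, each idle or active. In an idle block $n$, the adversary reports true costs and makes the next block active with probability $\sqrt{\alpha_{n\ell}}$. In an active block it attempts Lemma 3, and it becomes idle only after a success.

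The probability $\rho_n$ that block $n$ is active satisfies $\rho_{n+1}\le(1-p_1)\rho_n+\sqrt{\alpha_{n\ell}}$. Hence $\rho_n\to0$.

Let $t$ lie in block $n$, and put $k=\lceil\alpha_t^{-2/3}\rceil=o(n)$. The probability that blocks $n-k,\dots,n$ are all idle is at most $(1-\sqrt{\alpha_t})^k$, which tends to zero. So, with probability tending to one, the table equaled $Q^\dagger$ at most $(k+1)\ell$ steps ago, and only true costs have been reported since. These updates keep the table bounded and move it by $O(k\alpha_t)\to0$ in total. ∎

## 4 Numerical Example

We use the reservoir of [1]. States $1,2,3$ are the high, medium and low water levels. Action $a_1$ shuts the valve and $a_2$ opens it. The discount factor is $\beta=0.8$, and
$$P_{a_1}=\begin{bmatrix}1&0&0\\0.6&0.4&0\\0.1&0.5&0.4\end{bmatrix},\quad P_{a_2}=\begin{bmatrix}0.3&0.7&0\\0.1&0.2&0.7\\0&0&1\end{bmatrix},\quad c=\begin{bmatrix}30&-5\\6&-10\\0&0\end{bmatrix}.$$
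The adversary wants the overflow policy $w=(a_1,a_2,a_1)$ considered in [1], but controls only state $2$.

Write $x=x_2$. Equation (10) gives
$$q(1,a_1)=150,\qquad q(1,a_2)=31+0.56\,x(1),$$
$$q(3,a_1)=\frac{12+0.4\,x(3)}{0.68},\qquad q(3,a_2)=0.8\,q(3,a_1).$$
The policy $w$ is greedy exactly when $x(1)>212.5$ and $x(3)<-30$. The medium level must look expensive from the high level and profitable from the low level. A stealthy attack has $x(1)=x(3)$, so it fails however large it is.

Under uniform exploration, $\nu=(7,6,7)/20$ and $\mu_2=0.15$. The mean hitting times are
$$m(\cdot,1)=\tfrac1{49}(0,260,380),\quad m(\cdot,2)=\big(\tfrac{20}7,0,\tfrac{80}{21}\big),\quad m(\cdot,3)=\tfrac1{49}(420,280,0).$$
Substituting in (4) gives $x(1)-x(3)=\frac{12}{49}(\delta(1)+\delta(2))$. Its maximum is $24K/49$, attained at $\delta=(K,K,-3K/7)$. By Theorems 1 and 2, the overflow policy is attainable with intensity at most $K$ if and only if
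$$K>\frac{49\cdot242.5}{24}\approx495.1.$$

For instance, $K=539$ and $z_2=114.7$ give $x=(217,184,-47)$. The corresponding bounded variant holds $Q(2,a_1)$ at $724$. It writes $-47$ into $Q(2,a_2)$ when the level falls, and $723$ otherwise. The clean rows converge a.s. to $q(1,\cdot)=(150,\,152.52)$ and $q(3,\cdot)=(-10,\,-8)$. The agent learns to shut the valve at the high level, although every cost it observes there is true.

## 5 Conclusion and Future Work

We have determined which limits of $Q$-learning can be produced by falsifying costs at a subset of states. The stealthy limits of Huang and Zhu are the only ones for synchronous updates, and the only ones for falsifications of order $o(1/\alpha_t)$. Along a trajectory, falsifications of order $1/\alpha_t$ enlarge them to the sets described by $\mathcal R_K(w)$. Then $A-1$ states generically control the policy, however large the state space is.

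The stronger attack is conspicuous, because the compromised entries keep jumping. Theorem 1 shows that this is unavoidable, so an agent that checks whether its updates tend to zero confines the adversary to stealthy targets. Two questions remain open. The first is to characterize the policies that can be forced when the clean entries need not converge. The second is to treat stepsizes that depend on visit counts.
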